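# Finding a Reduced Set of k Tree Patterns with an Exponent Linear in k

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of tree patterns is reduced with respect to a sample if it covers the sample and none of its patterns can be omitted. Arimura, Shinohara and Otsuki find a reduced set of exactly $k$ patterns, when one exists, in time $O(N^{2k^2-k+1})$ for a sample of size $N$. We solve this problem in time $O(N^{4k})$ for every fixed $k\ge 3$ and every alphabet, with a constant factor that grows very rapidly with $k$. Over an alphabet of $k+3$ symbols, an exponent below $k$ would solve satisfiability of CNF formulas of unbounded width exponentially faster than exhaustive search. The algorithm rests on an extremal theorem. If the intersections of $n$ given sets admit no reduced cover with exactly $k$ members, then they admit only $O(n^{k-3})$ reduced covers in normal form with fewer members. A construction shows that the exponent $k-3$ is optimal.

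## 1 Introduction

A finite set of trees can be generalized by several first-order terms, called *tree patterns*, so that every tree is an instance of one of them. Such a set of patterns is *reduced* if each pattern has a *private* example, that is, an example matched by no other pattern in the set. For instance, consider the twelve trees

$$f(a_i,b_j)\qquad (1\le i\le 3,\ 1\le j\le 4).$$

They have the reduced sets

$$\{f(x,y)\},\qquad \{f(a_i,y)\mid 1\le i\le 3\},\qquad \{f(x,b_j)\mid 1\le j\le 4\}.$$

They also have a reduced set of six patterns, but none of two or five. Thus the possible sizes need not form an interval. Moreover, the set of four patterns cannot be obtained by refining the set of three.

Arimura, Shinohara and Otsuki [ASO93] based their inference algorithm for unions of tree pattern languages on the following problem, which dominates its running time.

> Given: a finite set $S$ of trees, of total size $N$.
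> Problem: find a reduced set of exactly $k$ tree patterns with respect to $S$, or report that none exists.

The proof of their Theorem 13 gives the time bound $O(N^{2k^2-k+1})$. The quadratic exponent has a natural cause. Each of the $k$ patterns must exclude a private example of each of the other $k-1$, and their algorithm tries all ways of making these $k(k-1)$ exclusions.

The same authors later computed minimal unions by repeatedly dividing a hypothesis [ASO94]. That method does not aim at a prescribed number of patterns. In the example above, the three patterns $f(a_i,y)$ already define a minimal union of at most four languages. Large irredundant covers have also been studied in their dual form, as large minimal hitting sets; see [Mar26]. There the available sets are listed in the input, whereas patterns may define exponentially many subsets of a sample. We know of no earlier subquadratic exponent for the problem above.

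In this paper we show that the exponent can be made linear in $k$, and that it cannot go below $k$ under a hypothesis on satisfiability. After the preliminaries in Section 2, we translate between samples and abstract set systems in Section 3. In Section 4 we give an $O(N^{4k})$ algorithm for every fixed $k\ge3$. Its constant factor is a tower of exponentials in $k$.

The algorithm depends on a bound proved in Section 5: a system with $n$ basic sets and no reduced cover of size $k$ has only $O(n^{k-3})$ normal forms of smaller size. Hence a search that meets too many small covers may conclude that a cover of size $k$ exists.

Section 6 gives the limits. The exponent $k-3$ is optimal, unconditionally. Over $k+3$ symbols, a running time $O(N^{c})$ with $1\le c<k$ would decide CNF formulas $\varphi$ with $v$ variables, of arbitrary width, in time $2^{cv/k}|\varphi|^{O(1)}$. Finally, the search with *prescribed* private examples, as performed in [ASO93], can express the search for a clique of size $k^2/9$ when $3$ divides $k$.

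## 2 Preliminaries

We fix $k\ge3$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$. We write $\sharp A$ for the cardinality of $A$.

### 2.1 Tree pattern languages

A *tree pattern* is a term over a ranked alphabet $\Sigma$ and a set of variables. A *tree* is a pattern without variables, and $L(p)$ is the set of trees that are instances of $p$. We write $p/\alpha$ for the subterm of $p$ at a node $\alpha$. A *sample* is a nonempty finite set of trees, and its size is its total number of nodes.

Every sample $V$ has a least general common generalization $lca(V)$. It is unique up to renaming and is computed in polynomial time by anti-unification [Plo70, Rey70]. For two trees, anti-unification keeps their common upper part and puts a variable wherever the root symbols of two corresponding subtrees first differ. Two such places receive the same variable exactly when they carry the same pair of subtrees.

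**Lemma 1.** (Lemma 1 in [ASO93]) A tree $w$ belongs to $L(p)$ iff it passes the following tests.

1. At each node where $p$ has a function symbol, $w$ has the same symbol.
2. If $p$ has the same variable at $\alpha$ and $\beta$, then $w/\alpha=w/\beta$.

### 2.2 Covers by closed sets

A *system* consists of a nonempty finite set $U$ of *points* and a list of subsets of $U$, called *basic sets*. We write $m=\sharp U$, and $n$ for the number of basic sets. A set is *closed* if it is an intersection of basic sets; the empty intersection is $U$. The smallest closed set containing $V$ is denoted by $cl(V)$.

A *cover* is a list $H=(H_1,\dots,H_r)$ of closed sets with union $U$. Its *size* is $r$. We identify covers that differ only in order, except where coordinates are specified. A point is *private* to $H_i$ if it lies in $H_i$ and in no other member. These points form the *private part* of $H_i$.

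A cover is *reduced* if every member has a private point. Following [ASO93], a reduced cover is a *normal form* if every member is the closure of its private part. A system *omits $k$* if it has no reduced cover of size exactly $k$. For lists of equal size, we write $G\le H$ if $G_i\subseteq H_i$ for all $i$ after a suitable reordering.

To *tighten* a member of a reduced cover is to replace it by the closure of its private part. Let $tight(H)$ be the result of tightening the members of $H$ one after another. For covers of size at most $k$, this takes time $O(nm)$. The next lemma is the abstract form of the tightening argument of [ASO93].

**Lemma 2.** Let $H$ be a reduced cover.

1. If $G\le H$ is a cover, then every private point of $H_i$ is private to $G_i$. In particular, $G$ is reduced.
2. $tight(H)$ is a normal form, and $tight(H)\le H$.
3. $H$ is a normal form iff no other cover $G$ satisfies $G\le H$.

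**Proof.** A private point of $H_i$ can lie in no member of $G$ except $G_i$, which gives (1). Tightening preserves the covering property. After a member has been tightened, its private part can only grow and remains inside the member. So the member remains the closure of its private part, which gives (2). Assertion (3) follows from (1) and (2). □

**Lemma 3.** Let $Y$ be a member of a reduced cover, and suppose that closed sets $X_1,\dots,X_d$ cover its private part. Choose a minimal subfamily with this property, and replace $Y$ by the sets $Y\cap X_i$ for the chosen $X_i$. The result is a reduced cover whose size has grown by at most $d-1$.

**Proof.** The result is a cover. The old members keep their private points, and the new members have private points by the minimality of the subfamily. □

We call this operation *splitting $Y$ along $X_1,\dots,X_d$*.

## 3 Samples and set systems

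The *trace* of a pattern $p$ on a sample $S$ is $S\cap L(p)$. Whether a set of patterns is reduced depends only on its traces. The patterns used in the next proof have the two forms introduced in Lemma 19 of [ASO93].

**Lemma 4.** From a sample $S$ of size $N$, one can construct in time $O(N^4)$ a system on $U=S$ with at most $N^2$ basic sets, whose nonempty closed sets are exactly the nonempty traces. Each nonempty closed set $C$ is the trace of $lca(C)$.

**Proof.** For each $w\in S$, form the following *elementary patterns*.

- For a node $\alpha$ of $w$, keep the symbols on the path from the root to $\alpha$, including $\alpha$. Fill the remaining argument places with distinct variables.
- For distinct nodes $\alpha,\beta$ with $w/\alpha=w/\beta$, keep the symbols at their proper ancestors. Put one variable at both $\alpha$ and $\beta$, and fill the remaining places with distinct new variables.

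There are at most $N^2$ elementary patterns. Their traces are the basic sets, and they can be computed by matching within the stated time.

Suppose that $w\in S\cap L(p)$. Each test of Lemma 1 for $p$ gives an elementary pattern of $w$ that generalizes $p$. A tree matching all these patterns passes all the tests. Hence the trace of $p$ is closed.

Conversely, let $C\ne\emptyset$ be an intersection of traces of elementary patterns. Then $lca(C)$ is an instance of each of these patterns, so its trace is $C$. □

For the lower bounds we need a translation in the other direction. Let $\Sigma_k$ consist of a constant $a$, a binary symbol $f$, and unary symbols $g_0,\dots,g_k$. This alphabet satisfies the assumption $\sharp\Sigma>k$ of [ASO93].

**Lemma 5.** From a system with $n\ge2$ basic sets and $m$ points, one can construct a sample

$$S=\{t(u,i)\mid u\in U,\ 0\le i\le k\}$$

over $\Sigma_k$, in time and size $O(mn\log n)$, with the following properties. For a closed set $C$, let $\widehat C=\{t(u,i)\mid u\in C,\ 0\le i\le k\}$.

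1. $t(u,i)\in\widehat C$ iff $u\in C$.
2. For $r\le k$, the lists of traces of reduced sets of $r$ patterns are exactly the lists $(\widehat H_1,\dots,\widehat H_r)$ such that $(H_1,\dots,H_r)$ is a reduced cover.

**Proof.** Let $A_1,\dots,A_n$ be the basic sets. Let $e_1,\dots,e_n$ be distinct trees of size $O(\log n)$, for instance binary numerals written with $g_0,g_1,a$. Define

$$t(u,i)=f(s_1,f(s_2,\dots f(s_{n-1},s_n)\dots)),\qquad 
s_j=\begin{cases}a & \text{if } u\in A_j,\\ g_i(e_j)&\text{otherwise.}\end{cases}$$

This tree determines which basic sets contain $u$, so (1) holds. If $C=\bigcap_{j\in J}A_j$, then $\widehat C$ is the trace of the pattern that has $a$ in the entries $j\in J$ and distinct variables in the other entries. Thus reduced covers give reduced sets of patterns.

Conversely, let $p_u$ be the pattern that has $a$ in the entries $j$ with $u\in A_j$ and distinct variables in the other entries. Then $lca(\{t(u,i),t(u,i')\})=p_u$ for $i\ne i'$. By the pigeonhole principle, any set of at most $k$ patterns covering $S$ contains a generalization of each $p_u$. Let $q$ belong to a reduced set of at most $k$ patterns, and let $t(u,i)$ be private to $q$. The generalization of $p_u$ in this set matches $t(u,i)$, so it is $q$.

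Consider the tests of Lemma 1 for $q$ on a tree $t(u',i')$. Tests for the symbol $f$ always succeed. A test for $a$ in entry $j$ succeeds iff $u'\in A_j$. The only repeated subterm of $p_u$ is $a$, so an equality test compares two entries $j\ne j'$. Since $e_j\ne e_{j'}$, it succeeds iff $u'\in A_j\cap A_{j'}$. Hence the trace of $q$ is $\widehat C$ for a closed set $C$, and (2) follows from (1). □

Private points correspond under this translation. By Lemma 2(3), so do normal forms of size at most $k$.

## 4 Finding a reduced set

Our algorithm uses the following theorem, whose proof occupies Section 5.

**Theorem 6.** For every $k\ge3$ there is a constant $C_k$, computable from $k$, such that a system with $n$ basic sets that omits $k$ has at most $C_k(n+1)^{k-3}$ normal forms of size less than $k$.

**Definition 1.** A *seed* is the cover $(U)$ or a reduced cover consisting of at most $k$ basic sets. A *recombination* of covers $G$ and $G'$ is a reduced cover obtained as follows: distribute the sets $G_i\cap G'_j$ among at most $k$ classes, and take the closure of the union of each class.

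Two covers of size at most $k$ have only $O(1)$ recombinations.

**Lemma 7.** Let $R$ be a set of normal forms. Suppose that $R$ contains $tight(H)$ whenever $H$ is a seed or a recombination of two, possibly equal, elements of $R$. Then for every reduced cover $H$ of size at most $k$, some $G\in R$ satisfies $G\le H$.

**Proof.** Write each member of $H$ as the intersection of a list of basic sets. We use induction on the total length of these lists. If every list has length at most one, then $H$ is a seed.

Otherwise we may assume that $H_1=X\cap X'$, where $X$ and $X'$ both have shorter lists than $H_1$. Choose reduced subcovers of $(X,H_2,\dots,H_r)$ and $(X',H_2,\dots,H_r)$. By induction, they lie above some $G\in R$ and $G'\in R$, respectively.

Each set $G_i\cap G'_j$ lies in a member of $H$. Indeed, either one of its two factors lies in some $H_l$ with $l\ge2$, or the set lies in $X\cap X'=H_1$. Assign each such set to a member of $H$ containing it, and take closures. This gives a cover below $H$, which is reduced by Lemma 2(1). It is therefore a recombination, and its tightening is the required element of $R$. □

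```
procedure k-TEST;
  input:  a system with n basic sets;
  output: whether it has a reduced cover of size exactly k;
begin
1   R := { tight(H) | H is a seed };
2   repeat
3     if R contains a cover of size k then return yes;
4     if #R > C_k (n+1)^(k-3) then return yes;
5     if every pair in R x R has been treated then return no;
6     choose an untreated pair (G, G') in R x R;
7     add tight(H) to R for every recombination H of G and G';
8   forever
end.
```

Figure 1: Deciding whether a reduced cover of size $k$ exists.

**Lemma 8.** The procedure $k$-TEST in Figure 1 is correct. It runs in time $O(n^{d+1}m)$ for $n\ge1$, where $d=\max\{k,2k-6\}$.

**Proof.** The set $R$ always consists of normal forms of size at most $k$. If the system omits $k$, then Line 3 never returns, and by Theorem 6 neither does Line 4. If Line 5 returns, then $R$ satisfies the hypothesis of Lemma 7 and contains no cover of size $k$. Hence the system omits $k$.

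There are $O(n^k)$ candidate seeds. By Line 4, at most $O(n^{2k-6})$ pairs are treated. If $R$ is stored in a trie of sorted incidence vectors, each seed and each pair takes time $O(nm)$. □

**Theorem 9.** Fix $k\ge3$. Over any alphabet, given a sample of size $N$, one can find a reduced set of exactly $k$ tree patterns, or report that none exists, in time

$$O\big(N^{\max\{2k+5,\;4k-7\}}\big)\subseteq O(N^{4k}).$$

**Proof.** Construct the system of Lemma 4 and run $k$-TEST. Suppose that the answer is yes. Go through the basic sets, and delete each one whose deletion leaves the answer yes. A reduced cover of a smaller system is also a reduced cover of a larger one. So the remaining family is minimal among those admitting a reduced cover of size $k$.

This family has at most $k(k-1)$ sets. To see this, let $H$ be a reduced cover of size $k$ for it, with private points $u_1,\dots,u_k$. For $i\ne j$, choose a remaining basic set $A_{ij}$ that contains $H_i$ but not $u_j$. The sets $\bigcap_{j\ne i}A_{ij}$ form a reduced cover. By minimality, no other basic set remains.

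We can therefore find a reduced cover $H$ of size $k$ by exhaustive search, and output $lca(H_1),\dots,lca(H_k)$. The $n+1$ tests take time $O(n^{d+2}m)$. The bound follows from $n\le N^2$ and $m\le N$. □

## 5 Counting normal forms

In this section we fix a system that omits $k$. We first show that a local change to a cover has only a bounded number of minimal outcomes. We then show that every reduced cover is reached by a bounded number of such changes.

**Definition 2.** A *frame* is a list $(X;\,G_1,\dots,G_s;\,F_1,\dots,F_c)$ of closed sets, with $s,c\ge0$, such that

$$X\cup G_1\cup\dots\cup G_s=U,\qquad F_j\subseteq X\ \text{ for all } j,\qquad 1+s+c<k.$$

A *completion* of the frame is a reduced cover $h=(h_0,h_1,\dots,h_{s+c})$ such that

1. $h_0\subseteq X$;
2. for $1\le l\le s$, the set $h_l$ contains $G_l$ and has a private point outside $X$;
3. $h_{s+j}=F_j$ for $1\le j\le c$.

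A completion is *minimal* if it is minimal among completions under coordinatewise inclusion. An index $l\in\{1,\dots,s\}$ is *enlarged* in $h$ if $h_l\ne G_l$.

**Lemma 10.** Let $h$ be a minimal completion.

1. For $1\le l\le s$, the set $h_l$ has a private point in $G_l-X$. If $l$ is enlarged, it also has a private point in $X-G_l$.
2. If $h'\neq h$ is another minimal completion of the same frame, then the sets $h_l\cap h'_l$ do not cover $U$.

**Proof.** A private point of $h_l$ lies in no $G_{l'}$ with $l'\ne l$, so it lies in $G_l\cup X$. This gives the first assertion of (1). If all private points of $h_l$ lie in $G_l$, then replacing $h_l$ by $G_l$ gives a completion, by Lemma 2(1). Minimality then gives $h_l=G_l$, which proves the second assertion.

If the sets in (2) covered $U$, they would form a completion inside both $h$ and $h'$, again by Lemma 2(1). This would force $h=h'$. □

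Fix a frame. For a nonempty set $J$ of its completions, define

$$gap(J)=U-\bigcup_{l=0}^{s+c}\ \bigcap_{h\in J}h_l .$$

If $\emptyset\neq J'\subseteq J$, then $gap(J')\subseteq gap(J)$.

A sequence $h^1,\dots,h^t$ of distinct minimal completions is an *$\alpha$-sequence* if, for every $1\le j<t$, at most $\alpha$ members of $h^{j+1}$ suffice to cover $gap(\{h^1,\dots,h^j\})$. Every subsequence of an $\alpha$-sequence is an $\alpha$-sequence. Put $M=2k^k$.

The next lemma is the main step. Its proof keeps $\alpha-1$ members in reserve, each of which can be split in two at any time. Because of this reserve, the size of a cover cannot pass over $k$ by steps of at most $\alpha$.

**Lemma 11.** Let $h^1,\dots,h^t$ be an $\alpha$-sequence with $\alpha\ge1$ and $t\ge M$. Then there is a set $J\subseteq\{h^2,\dots,h^t\}$ with $\sharp J\ge t/M$ such that at most $\alpha-1$ members of $h^1$ cover $gap(J)$.

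**Proof.** Every gap is disjoint from the sets $G_l$ and $F_j$. It is therefore covered by $h^1_0$ together with the members $h^1_l$ whose indices are enlarged. If $h^1$ has at most $\alpha-2$ enlarged indices, take $J=\{h^2,\dots,h^t\}$.

Otherwise, fix a set $K$ of exactly $\alpha-1$ enlarged indices of $h^1$. Write

$$I_l(j)=h^1_l\cap\dots\cap h^j_l .$$

We transform $h^1$ by a sequence of splittings, denoting the current reduced cover by $D$. It has four kinds of members:

- the *reserved* members $h^1_l$, for $l\in K$, which never change;
- the members $F_j$, which never change;
- one *base* for each $l\in\{1,\dots,s\}-K$, initially $h^1_l$;
- *free* members, initially only $h^1_0$.

The base with index $l$ will always equal some $I_l(j)$, and so will contain $G_l$. For $j=1,\dots,t-1$, stage $j$ consists of the following two steps.

(a) *Split each base, with index $l$ say, along $h^j_l$ and $X$.* Every $G_{l'}$ with $l'\ne l$ lies in another member of $D$. Hence the private part of the base lies in $G_l\cup X\subseteq h^j_l\cup X$, and the splitting is allowed. The base has a private point outside $X$, inherited from $h^1_l$. So its intersection with $h^j_l$ is retained. This set, $I_l(j)$, is the new base. If the intersection with $X$ is also retained, it becomes a free member.

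(b) *Split each free member present after (a) along $I_0(j)$ and at most $\alpha$ members of $h^{j+1}$ that cover $gap(\{h^1,\dots,h^j\})$.* For each $l\ge1$, the set $I_l(j)$ lies in a member of $D$ that is not free. Hence a private point of a free member lies in $I_0(j)$ or in this gap, and the splitting is allowed. The resulting members are free.

Each single splitting increases $\sharp D$ by at most $\alpha$.

*Claim.* At all times, $\sharp D+\alpha-1<k$.

For any $K'\subseteq K$, replace each reserved member $h^1_l$ with $l\in K'$ by the two sets $G_l$ and $h^1_l\cap X$. The result is a cover: points of $X$ remain covered, and every $G_l$ still lies in a member. It is also reduced. The unchanged members keep their private points. The two sets replacing $h^1_l$ have the two private points of Lemma 10(1), because every other member is a subset of some $h^1_{l'}$ with $l'\ne l$.

Thus every integer from $\sharp D$ to $\sharp D+\alpha-1$ is the size of a reduced cover. Since the system omits $k$, the inequality $\sharp D\le k$ implies $\sharp D+\alpha-1<k$. Initially $\sharp D<k$. If the claim holds before a splitting, then $\sharp D\le k$ after it, so the claim holds again. This proves the claim.

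Now consider the final cover $D$. Call a member *settled at $i$* if it lies in some member of $h^i$. Each $F_j$ is settled at every index, and each base is settled at every $i<t$.

Let $Y$ be a free member. Let $b$ be the stage at which its first free ancestor was created, with $b=1$ for descendants of $h^1_0$. Let $a$ be the largest $j\le t$ with $Y\subseteq I_0(j)$, or $0$ if there is none. We check that $Y$ is settled at every $i\in\{2,\dots,t\}-\{b,a+1\}$.

- If $i<b$, then $Y$ lies in a former base $I_l(b-1)\subseteq h^i_l$.
- If $i\le a$, then $Y\subseteq h^i_0$.
- Otherwise $i-1\ge b$ and $i-1>a$. Step (b) of stage $i-1$ placed an ancestor of $Y$, or $Y$ itself, inside $I_0(i-1)$ or inside a member of $h^i$. The first alternative contradicts the choice of $a$.

The cover $D$ has fewer than $k$ members. Hence there are at least $t-1-2(k-1)\ge t/2$ indices $i\ge2$ at which all unreserved members are settled. For each such $i$, record for every unreserved member a coordinate $l$ such that the member lies in $h^i_l$. There are at most $k^k$ possible records. So the same record occurs for a set $J$ of at least $t/M$ completions.

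Every unreserved member lies in $\bigcap_{h\in J}h_l$ for some $l$, and is therefore disjoint from $gap(J)$. Since $D$ is a cover, the $\alpha-1$ reserved members cover $gap(J)$. □

The repeated selection in the next proof follows the usual proof of Ramsey's theorem.

**Lemma 12.** Define $t_0=2$ and $t_\alpha=M^{t_{\alpha-1}}$. Every frame has at most $t_k$ minimal completions.

**Proof.** We show by induction that an $\alpha$-sequence has length at most $t_\alpha$. In a $0$-sequence of length at least three, we would have $gap(\{h^1,h^2\})=\emptyset$, contrary to Lemma 10(2).

Let $\alpha\ge1$ and $e=t_{\alpha-1}$. Suppose that an $\alpha$-sequence $J_0$ has length at least $M^e$. Applying Lemma 11 repeatedly, we obtain subsequences $J_0\supset J_1\supset\dots\supset J_e$ with $\sharp J_i\ge M^{e-i}$. Let $g^i$ be the first term of $J_i$. For $i<e$, we have $g^i\notin J_{i+1}$, and at most $\alpha-1$ members of $g^i$ cover

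$$gap(J_{i+1})\supseteq gap(\{g^{i+1},\dots,g^e\}).$$

Thus the reversed list $g^e,\dots,g^0$ is an $(\alpha-1)$-sequence of length $e+1$, a contradiction.

A completion is a cover of size less than $k$. So any list of distinct minimal completions is a $k$-sequence, and the lemma follows. □

For the next lemma, we also consider covers of a nonempty subset $V\subseteq U$. A *reduced cover of $V$* is a list of closed sets whose union contains $V$ and each of which has a private point in $V$. We allow two moves between such covers.

- A *widening* passes from $H$ to any $H'\ge H$.
- A *division of order $c\ge0$* replaces one member $Y$ by $Q,\,Y\cap A_1,\dots,Y\cap A_c$. Here $Q$ is any closed subset of $Y$, and the $A_j$ are basic sets.

In both moves, the result is required to be a reduced cover of $V$.

**Lemma 13.** Let $X\supseteq V$ be closed, and let $H$ be a reduced cover of $V$ by $r$ subsets of $X$. Then $H$ can be reached from $(X)$ by widenings and at most $4r^2$ divisions, using only subsets of $X$.

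**Proof.** For $r=1$, one division suffices. For $r\ge2$, we prove the bound $4(r-1)^2$ by induction.

One division replaces $X$ by $X_0=cl(V)$. Let $H^-$ consist of the sets $H_i\cap X_0$. Among the reduced covers of $V$ by $r$ subsets of $X_0$, choose a maximal one $H^+\ge H^-$. From $H^+$ we reach $H^-$ by $r$ divisions of order $0$, and then $H$ by a widening. The intermediate lists cover $V$ because they lie above $H^-$, and are reduced because they lie below $H^+$. Apart from these $r+1$ divisions, it remains to reach $H^+$ from $(X_0)$.

Every member of $H^+$ is a proper subset of $X_0$. If each has the form $X_0\cap A$ with $A$ basic, one division suffices, and $r+2\le4(r-1)^2$.

Otherwise some member has a shortest representation $Y=X_0\cap A_1\cap\dots\cap A_p$ with $p\ge2$. Omitting $A_p$ gives a closed set $Y'$ with $Y\subsetneq Y'\subsetneq X_0$. Replace $Y$ by $Y'$ in $H^+$, and take a reduced subcover $H'$ of $V$, say of size $s$. It contains $Y'$, because $Y$ has a private point. The maximality of $H^+$ gives $s<r$. Also $s\ge2$, because $Y'\subsetneq cl(V)$ does not contain $V$. By induction, we reach $H'$ with at most $4(s-1)^2$ divisions.

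Let $V'$ be the set of points of $V$ private to $Y'$ in $H'$. Let $H''$ consist of $Y$ and the sets $Z\cap Y'$, where $Z$ runs over the $r-s$ discarded members. Then $H''$ covers $V'$. The points of $V$ that are private in $H^+$ to $Y$ or to a discarded member all lie in $V'$. So $H''$ is a reduced cover of $V'$, and its size $r-s+1$ lies between $2$ and $r-1$.

By induction, we reach $H''$ from $(Y')$ with at most $4(r-s)^2$ divisions inside $Y'$. Perform these moves while keeping the other members of $H'$. Those members have private points outside $Y'$, so every intermediate list is a reduced cover of $V$. The last list lies below $H^+$, and a widening finishes the construction. The number of divisions is at most

$$4(s-1)^2+4(r-s)^2+r+1\le4(r-1)^2,$$

because $8(s-1)(r-s)\ge 8(r-2)\ge r+1$ for $r\ge3$. □

**The proof of Theorem 6.** Let $P$ be a normal form of size $r<k$. Lemma 13, with $V=X=U$, gives a sequence of moves from $(U)$ to $P$. It contains at most $4k^2$ divisions, and their orders sum to $r-1$. Alongside the current cover $H$, we maintain a cover $G\le H$. Initially $G=(U)$, and a widening leaves $G$ unchanged.

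Suppose that a division changes $H=(Y,H_1,\dots,H_s)$ into

$$H'=(Q,\,H_1,\dots,H_s,\,Y\cap A_1,\dots,Y\cap A_c).$$

Write $G=(X,G_1,\dots,G_s)$ with $X\subseteq Y$ and $G_l\subseteq H_l$. Consider the frame

$$(X;\ G_1,\dots,G_s;\ X\cap A_1,\dots,X\cap A_c)$$

and the list

$$(Q\cap X,\,H_1,\dots,H_s,\,X\cap A_1,\dots,X\cap A_c).$$

This list covers $X$ because $H'$ does, and it covers $U-X$ because the $G_l$ do. It lies below $H'$, so it is reduced. A private point of $H_l$ in $H$ lies outside $Y\supseteq X$, and it remains private. Hence the list is a completion. Let the new $G$ be a minimal completion inside it.

At the end $G\le P$, so $G=P$ by Lemma 2(3). At each division, the new $G$ is determined by the old $G$ and the following data: the member $X$, the order $c$, the $c$ basic sets, and one of at most $t_k$ minimal completions. In total, $r-1$ basic sets are specified. The number of possibilities for all the other data is bounded by a computable function of $k$. Hence there are $O((n+1)^{r-1})$ normal forms of size $r$. This suffices for $r\le k-2$.

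For $r=k-1$, we save one basic set at the last division of positive order $c$. The minimal completion $h$ chosen there has size $k-1$. It has no enlarged index $l$, since otherwise replacing $h_l$ by $G_l$ and $h_l\cap X$ would give a reduced cover of size $k$, by Lemma 10(1). Thus $h$ consists of

$$G_1,\dots,G_s,\quad X\cap A_1,\dots,X\cap A_{c-1}\tag{1}$$

and two further members. Tighten these two in turn, obtaining $Y_1$ and $Y_2$, and use the resulting cover as the new $G$. Each $Y_i$ is the closure of its private part.

We claim that the sets in (1) determine $\{Y_1,Y_2\}$. Let $Y'_1,Y'_2$ be another such pair for the same sets. The private part of $Y_i$ lies in $Y'_1\cup Y'_2$. It must lie in one of these two sets, since otherwise splitting $Y_i$ along them would give a reduced cover of size $k$. Taking closures, we see that each $Y_i$ lies in some $Y'_j$. By symmetry, each $Y'_j$ lies in some $Y_i$. No member of a reduced cover contains another, so the two pairs coincide.

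Therefore $A_c$ need not be specified, and there are $O((n+1)^{k-3})$ normal forms of size $k-1$. □

## 6 Lower bounds

We first show that the exponent in Theorem 6 is exact. By the normal forms of a sample, we mean those of its system in Lemma 4.

**Theorem 14.** For every $k\ge3$ and all sufficiently large $n$, there is a system with at most $n$ basic sets and $O(\log^2n)$ points that omits $k$ and has $\Omega(n^{k-3})$ normal forms of size $k-1$.

Consequently, for all large $N$, some sample over $\Sigma_k$ of size at most $N$ has no reduced set of $k$ patterns but has $\Omega((N/\log^3N)^{k-3})$ normal forms of size $k-1$.

**Proof.** Let $r=k-1$. Fix a finite field $\mathbb F$ with at least $r$ elements. Let $C\subseteq\mathbb F^r$ be the Reed–Solomon code [RS60] obtained by evaluating the polynomials of degree less than $r-2$ at $r$ distinct elements; for $r=2$, let $C=\{0\}$. It has $(\sharp\mathbb F)^{r-2}$ elements, and any two differ in at least three places.

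Let $\ell$ be the largest integer with $r(\sharp\mathbb F)^\ell\le n$. A *letter* is a pair $(i,v)$ with $1\le i\le r$ and $v\in\mathbb F^\ell$. A *word* is a set $\{(1,v_1),\dots,(r,v_r)\}$. It is a *codeword* if $(v_1[j],\dots,v_r[j])\in C$ for every coordinate $j\le\ell$. There are $(\sharp\mathbb F)^{\ell(r-2)}=\Omega(n^{k-3})$ codewords. Two distinct codewords together contain at least $r+3=k+2$ letters.

A point is a triple $(j,j',Z)$, where $1\le j,j'\le\ell$ and $Z\subseteq\{1,\dots,r\}\times\mathbb F\times\mathbb F$. We require that $Z$ contain no set of the form $\{(i,c_i,c'_i)\mid 1\le i\le r\}$ with $c,c'\in C$. There are $O(\ell^2)$ points. The basic set of a letter $\lambda=(i,v)$ is

$$A_\lambda=\{(j,j',Z)\mid (i,v[j],v[j'])\notin Z\}.$$

*Claim.* For a set $T$ of at most $k$ letters, the sets $A_\lambda$ with $\lambda\in T$ cover all points iff $T$ contains a codeword.

The sets of a codeword cover all points by the requirement on $Z$. Conversely, suppose that $T$ contains no codeword. Since $\sharp T\le r+1$, it contains at most two words. Choose $j,j'$ so that each of these words violates the code condition at $j$ or at $j'$. Put $Z=\{(i,v[j],v[j'])\mid (i,v)\in T\}$. Then $(j,j',Z)$ is a point, and it is uncovered. This proves the claim.

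Suppose that there is a reduced cover of size $k$, with members $\bigcap_{\lambda\in T_i}A_\lambda$ for $1\le i\le k$. Each $T_i$ is nonempty. By the claim, every selection of one letter from each $T_i$ contains a codeword. Two selections that differ at only one index together contain at most $k+1$ letters, so they contain the same codeword. Hence a single codeword is contained in all selections.

For each letter $\lambda$ of this codeword, some $T_i$ equals $\{\lambda\}$, since otherwise a selection could avoid $\lambda$. These $k-1$ members already form a cover, a contradiction. Thus the system omits $k$.

By the claim, each codeword $\{\lambda_1,\dots,\lambda_r\}$ gives a reduced cover $(A_{\lambda_1},\dots,A_{\lambda_r})$. Take a normal form $G$ with $G_i\subseteq A_{\lambda_i}$ for all $i$. If $G_i\subseteq A_\mu$, then replacing $\lambda_i$ by $\mu$ again gives a cover, and hence a codeword. The distance of the code forces $\mu=\lambda_i$. So $G$ determines the codeword, and different codewords give different normal forms.

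The assertion on samples follows from Lemma 5, which gives size $O(n\log^3n)$. □

We next consider the running time. Subexponential algorithms for satisfiability of bounded width have recently been reported (see the account in [KPSZ26]), so we do not assume the exponential time hypothesis. Our reduction starts from formulas of unbounded width. It uses the grouping of variables that Pătraşcu and Williams [PW10] applied to dominating sets.

**Theorem 15.** Let $k\ge3$ and $c\ge1$. Suppose that the existence of a reduced set of exactly $k$ patterns over $\Sigma_k$ can be decided in time $O(N^c)$. Then satisfiability of a CNF formula $\varphi$ with $v$ variables, of arbitrary width, can be decided in time $2^{cv/k}|\varphi|^{O(1)}$.

**Proof.** Divide the variables into $k$ groups of size at most $\lceil v/k\rceil$. The points are the clauses and $k$ new points $u_1,\dots,u_k$. For each assignment $\sigma$ to group $i$, the basic set $A(i,\sigma)$ consists of $u_i$ and the clauses containing a literal made true by $\sigma$.

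A satisfying assignment gives a cover by $k$ basic sets, with private points $u_1,\dots,u_k$. Conversely, no member of a reduced cover of size $k$ equals $U$. So a member containing $u_i$ lies in some $A(i,\sigma_i)$. These members are distinct for distinct $i$, and hence form the whole cover. Therefore $\sigma_1,\dots,\sigma_k$ satisfy $\varphi$.

Lemma 5 converts the system into a sample of size $2^{v/k}|\varphi|^{O(1)}$, to which we apply the assumed algorithm. □

**Corollary 16.** Assume that for no $\varepsilon>0$ can satisfiability of CNF formulas of unbounded width be decided in time $2^{(1-\varepsilon)v}|\varphi|^{O(1)}$. Then for every $k\ge3$, the optimal exponent for finding a reduced set of exactly $k$ tree patterns over $\Sigma_k$ lies between $k$ and $4k$.

The procedure of [ASO93] chooses $w_1,\dots,w_k\in S$ and searches for a reduced set in which $w_i$ is private to the $i$-th pattern. We call this the *prescribed problem*. The next proposition shows that an exponent $O(k)$ for it would find $q$-cliques in graphs with $\nu$ vertices in time $\nu^{O(\sqrt q)}$, for every fixed square $q$.

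**Proposition 17.** Let $k=3t$ and $c\ge1$. If the prescribed problem over $\Sigma_k$ can be solved in time $O(N^c)$, then the existence of a clique of size $t^2$ in a graph with $\nu$ vertices can be decided in time $O(\nu^{4c})$.

**Proof.** A *letter of type $i$* is a triple $(i,j,x)$, where $1\le i\le2t$, $1\le j\le t$, and $x$ is a vertex. For $i,i'\le t$, the letters $(i,j,x)$ and $(t+i',j',x')$ form a *conflict* in either of two cases:

- $(i,j)=(i',j')$ and $x\ne x'$;
- $(i,j)\ne(i',j')$, and $x,x'$ are equal or nonadjacent.

The graph has a clique of size $t^2$ iff one letter can be chosen for each $(i,j)$ without a conflict.

The points are the conflicts, together with $u_1,\dots,u_{2t}$ and $z_1,z'_1,\dots,z_t,z'_t$. The basic sets are the pairs $\{z_j,z'_j\}$ and one set $A_\lambda$ for each letter $\lambda=(i,j,x)$. The set $A_\lambda$ consists of $u_i$, all $z_{j'}$ with $j'\ne j$, and all conflicts containing a letter of type $i$ other than $\lambda$. We prescribe $u_1,\dots,u_{2t},z_1,\dots,z_t$ as private points.

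Given a choice of letters without a conflict, intersect the chosen sets of each type. These $2t$ sets and the $t$ pairs form the required cover.

Conversely, suppose that such a cover exists. It contains every pair $\{z_j,z'_j\}$, since no other proper closed set contains $z'_j$. The member containing $u_i$ excludes every $z_j$. So for each $j$, it lies in $A_\lambda$ for some $\lambda=(i,j,x)$. Choose these letters. A conflict between two of them would lie in no member of the cover. Hence the choice has no conflict.

The system has $O(\nu)$ basic sets and $O(\nu^2)$ points. Lemma 5 gives a sample of size $O(\nu^3\log\nu)$, in which we prescribe the tree $t(u,0)$ for each prescribed point $u$. □

## 7 Discussions

We have lowered the exponent for finding a reduced set of exactly $k$ tree patterns from $2k^2-k+1$ to at most $4k$, for $k\ge3$. Under the hypothesis of Corollary 16, this is optimal up to a factor of four. The saving comes from leaving the private examples open: when small covers are too numerous, some of them can be combined into a cover of size exactly $k$. The bound $O(n^{k-3})$ that governs this is optimal without any hypothesis.

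Two quantitative questions remain open. The first is the leading coefficient of the optimal time exponent. Our algorithm loses a factor of two by examining all pairs of normal forms, and another factor of two because repeated variables give quadratically many basic sets.

The second concerns $C_k$. Lemma 12 yields a tower of exponentials of height about $k$, so Theorem 9 is an asymptotic improvement and does not give a practical procedure. We do not know whether a frame in a system omitting $k$ can have more than $2^{k^{O(1)}}$ minimal completions.
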